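\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Expected Euler characteristic by Lagrange interpolation]{Expected Euler characteristic formulas for invariant random matrices: \\ Lagrange interpolation approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a real symmetric or Hermitian random matrix whose density is proportional to a product $\prod_i w(\lambda_i)$ over its eigenvalues, where the weight $w$ has finite moments of all orders.
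Kuriki expressed the expected Euler characteristic of the excursion set of its quadratic form through (skew-)orthogonal polynomials.
We give a short proof of these formulas, for every such weight and every matrix size, that uses neither Pfaffians nor Morse theory.
For a real symmetric matrix of size $n$, Lagrange interpolation shows that the expected Euler characteristic minus $1/2$ is orthogonal, with weight $w$, to all polynomials of degree less than $n$.
This yields the skew-orthogonal polynomials, their constants, and the formula at the same time.
As supplements, we identify the polynomials for the classical real matrices, and we rederive the upper-tail relative error of the limiting formulas from the known Fredholm determinants for the Tracy-Widom distributions.
\end{abstract}

\maketitle

\section{Introduction}

Let $w$ be a nonnegative function on $\R$ with positive integral and finite moments of all orders.
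Throughout, $A_n$ is an $n\times n$ real symmetric ($\beta=1$) or Hermitian ($\beta=2$) random matrix with Lebesgue density proportional to $\prod_{i=1}^n w(\lambda_i)$, where the $\lambda_i$ are its eigenvalues.
The vector $\lambda(A_n)$ of ordered eigenvalues then has the density
\begin{equation}
\label{pdf}
 \frac{1}{Z_n}\prod_{i=1}^n w(\lambda_i)\prod_{1\le i<j\le n}(\lambda_j-\lambda_i)^\beta,
 \qquad \lambda_1<\cdots<\lambda_n,
\end{equation}
with $0<Z_n<\infty$ (\cite{mehta}).
We write
\[
 D_n(x)=\det(xI_n-A_n), \qquad c_n=Z_{n+1}/Z_n,
\]
with the conventions $D_0=1$ and $Z_0=1$.

Tail probabilities of the largest eigenvalue of $A_n$ serve as $p$-values in multivariate analysis.
This eigenvalue is at least $x$ exactly when the excursion set
\begin{equation}
\label{Mx}
 M_x(A_n)=\{hh^* \mid \Vert h\Vert=1,\ h^*A_nh\ge x\}
\end{equation}
is nonempty.
Here $h$ is a real or complex vector according to $\beta$, and $hh^*$ is identified with the line through $h$, a point of $\mathbb{RP}^{n-1}$ or $\mathbb{CP}^{n-1}$.
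The expected Euler characteristic (EEC) method (\cite{adler-taylor}) takes $\E[\chi(M_x(A_n))]$ as a substitute for the probability of that event when $x$ is large.

Continuing \cite{kuriki-takemura}, Kuriki \cite{kuriki} evaluated this expectation for a general weight.
His main result, \cite[Theorem 3.8]{kuriki}, treats the real symmetric case by means of skew-orthogonal polynomials made unique by a side condition.
Its Hermitian counterpart is \cite[Theorem 3.12]{kuriki}.
In the real case his proof computes $\chi$ by Morse theory and constructs the polynomials by block elimination of a skew-moment matrix.
It then evaluates $Z_n$ and $\E[D_n(x)]$ as Pfaffians, which are bordered when $n$ is odd, and recognizes the answer as a Hessenberg determinant.

Our aim is to prove the same two theorems without these tools.
The real case rests on the identity
\begin{equation}
\label{half}
 \int_\R \E[\chi(M_x(A_n))]\,f(x)w(x)\dd x=\frac12\int_\R f(x)w(x)\dd x
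 \qquad (\deg f<n)
\end{equation}
for polynomials $f$, which is an average of Lagrange's interpolation formula.
The EEC is a tail integral of a polynomial times $w$, so (\ref{half}) is already a skew-orthogonality relation for that polynomial.
We can therefore build the skew-orthogonal system from the EEC itself.
No multiple integral has to be evaluated, and no moment matrix has to be factored.
The parity of $n$ enters only through the value of $\chi(\mathbb{RP}^n)$.

The closest earlier argument is that of Eynard \cite[Section 3.1]{eynard}.
He showed by antisymmetrization, also without Pfaffians, that $\E[D_n(x)]$ is a skew-orthogonal polynomial for even $n$, and in that case the cancellation we use is equivalent to his.
His polynomials of odd degree are different averages, again over matrices of even size.
He does not treat $\E[D_n(x)]$ for odd $n$, which the EEC of every matrix of even size requires.
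Identity (\ref{half}) handles both parities at once, and the side condition and the constants come with the construction.
Relations of the form obtained in Lemma \ref{lem:relations} were proved by Chang, He, Hu and Li \cite[Theorem 2.3]{chang} for their partial-skew-orthogonal polynomials, which are defined and handled through Pfaffians.
Lagrange interpolation was applied to averages of characteristic polynomials of Hermitian matrices in \cite[Section 3]{strahov-fyodorov}; see also \cite{baik-deift-strahov}.

Section \ref{sec:ec} computes the Euler characteristic and establishes (\ref{half}).
Section \ref{sec:poly} deduces the two main formulas.
Sections \ref{sec:classical} and \ref{sec:tail} are supplements, on the classical matrices and on the comparison with the Tracy-Widom distributions; the main formulas do not depend on them.
Three proofs are postponed to Section \ref{sec:proofs}.

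\section{Euler characteristics of the excursion sets}
\label{sec:ec}

\subsection{Formulas common to both cases}

We begin with two elementary lemmas, proved in Section \ref{subsec:proofs-basic}.
The first is a standard fact about one quadratic inequality (see \cite{agrachev-lerario} for systems of them).

\begin{lemma}
\label{lem:chi}
If a real symmetric or Hermitian matrix $A$ has exactly $N$ eigenvalues in $[x,\infty)$, counted with multiplicity, then
\[
 \chi(M_x(A))=\sum_{j=0}^{N-1}(-1)^{\beta j}.
\]
In particular, if $\beta=1$ and $x$ is not an eigenvalue, then
\begin{equation}
\label{sign}
 1-2\chi(M_x(A))=(-1)^N=\sgn\det(xI-A).
\end{equation}
\end{lemma}

The second lets us treat a variable of integration as one more eigenvalue.

\begin{lemma}
\label{lem:insert}
Let $n\ge0$.
Let $G(y;\lambda)$ be a measurable function of $\lambda\in\R^n$ and $y\in\R\setminus\{\lambda_1,\ldots,\lambda_n\}$ such that $|G(y;\lambda)|\prod_i|y-\lambda_i|^\beta$ is bounded by a polynomial.
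Then
\begin{equation}
\label{insert}
 \frac1{c_n}\int_\R \E\bigl[G(y;\lambda(A_n))\,|D_n(y)|^\beta\bigr]w(y)\dd y
 =\E\Biggl[\sum_{k=1}^{n+1}G\bigl(\xi_k;(\xi_i)_{i\ne k}\bigr)\Biggr],
\end{equation}
where $\xi_1<\cdots<\xi_{n+1}$ are the eigenvalues of $A_{n+1}$.
\end{lemma}

For $n\ge0$, define
\begin{equation}
\label{r}
 r_n(y)=\E\bigl[D_n(y)^\beta\bigr]/c_n.
\end{equation}
This is a polynomial of degree $\beta n$ with leading coefficient $1/c_n>0$.
A first choice of $G$ recovers a known representation of the EEC.

\begin{lemma}[\cite{kuriki-takemura,kuriki}]
\label{lem:tail}
For $n\ge0$ and $x\in\R$,
\[
 \E[\chi(M_x(A_{n+1}))]=\int_x^\infty r_n(y)w(y)\dd y.
\]
\end{lemma}

\begin{proof}
Take $G(y;\lambda)=\1(y\ge x)\prod_i\bigl(\sgn(y-\lambda_i)\bigr)^\beta$ in (\ref{insert}).
The left side is the stated integral.
The sum on the right is $\sum_k(-1)^{\beta(n+1-k)}\1(\xi_k\ge x)$, which equals $\chi(M_x(A_{n+1}))$ by Lemma \ref{lem:chi}.
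\end{proof}

\subsection{An orthogonality relation: Real symmetric case}

For distinct points $\xi_1,\ldots,\xi_{n+1}$ and a polynomial $f$ of degree at most $n$, Lagrange's formula reads
\begin{equation}
\label{lagrange}
 \sum_{k=1}^{n+1}f(\xi_k)\prod_{i\ne k}\frac{z-\xi_i}{\xi_k-\xi_i}=f(z).
\end{equation}
It suggests a second choice of $G$, which is the key step of the paper.

\begin{lemma}
\label{lem:half}
Let $\beta=1$ and $n\ge1$.
Then (\ref{half}) holds for every polynomial $f$ of degree less than $n$.
\end{lemma}

\begin{proof}
Taking $G(y;\lambda)=f(y)/\prod_i(y-\lambda_i)$ in (\ref{insert}) gives
\[
 \frac1{c_n}\int_\R\E[\sgn D_n(y)]\,f(y)w(y)\dd y
 =\E\Biggl[\sum_{k=1}^{n+1}\frac{f(\xi_k)}{\prod_{i\ne k}(\xi_k-\xi_i)}\Biggr].
\]
The sum is the coefficient of $z^n$ in (\ref{lagrange}), so it is zero.
By (\ref{sign}), $\E[\sgn D_n(y)]=1-2\E[\chi(M_y(A_n))]$.
\end{proof}

\section{The EEC formulas and (skew-)orthogonal polynomials}
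\label{sec:poly}

\subsection{Skew-orthogonal polynomials}

For polynomials $f$ and $g$, put
\[
 \mu(f)=\int_\R f(x)w(x)\dd x,\qquad
 \langle f,g\rangle=\iint_{\R^2}\sgn(y-x)f(x)g(y)w(x)w(y)\dd x\dd y.
\]
Then $\langle f,g\rangle=-\langle g,f\rangle$, and
\begin{equation}
\label{product}
 \langle f,g\rangle
 =2\int_\R\biggl(\int_x^\infty g(y)w(y)\dd y\biggr)f(x)w(x)\dd x-\mu(f)\mu(g).
\end{equation}

\begin{definition}[{\cite[Definition 3.2]{kuriki}}]
\label{def:skew}
A skew-orthogonal system for $w$ is a sequence of monic polynomials $\varphi_j$ of degree $j$, $j\ge0$, with the following properties.

{\rm (i)} For $i<j$, $\langle\varphi_i,\varphi_j\rangle=0$ unless $(i,j)=(2k,2k+1)$ for some $k$, and $\sigma_k=\langle\varphi_{2k},\varphi_{2k+1}\rangle$ is positive.

{\rm (ii)} For $k\ge0$, $\mu(\varphi_{2k+1})=0$, and $\gamma_{2k}=\mu(\varphi_{2k})$ is positive.
\end{definition}

Given such a system, set $\gamma_{2k+1}=\sigma_k/\gamma_{2k}$ and
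\begin{equation}
\label{hat}
 \widehat\varphi_{2k}=\varphi_{2k},\qquad
 \widehat\varphi_{2k+1}=\gamma_{2k+1}\sum_{l=0}^k\frac{\varphi_{2l+1}}{\gamma_{2l+1}}.
\end{equation}
We do not assume that a system exists; this is part of the theorem below.

\subsection{The EEC formula: Real symmetric case}

Let $\beta=1$.
In the notation just introduced, Section \ref{sec:ec} says the following.

\begin{lemma}
\label{lem:relations}
For $n\ge0$ and every polynomial $f$ of degree at most $n$,
\[
 \mu(r_n)=\begin{cases}1&(n\ \text{even}),\\0&(n\ \text{odd}),\end{cases}
 \qquad
 \langle f,r_n\rangle=\begin{cases}0&(n\ \text{even}),\\ \mu(f)&(n\ \text{odd}).\end{cases}
\]
\end{lemma}

\begin{proof}
Let $x\to-\infty$ in Lemma \ref{lem:tail}.
By Lemma \ref{lem:chi} and bounded convergence, $\mu(r_n)=\sum_{j=0}^n(-1)^j$.
Next put $g=r_n$ in (\ref{product}).
The inner integral is $\E[\chi(M_x(A_{n+1}))]$, so Lemma \ref{lem:half} for $A_{n+1}$ gives $\langle f,r_n\rangle=\mu(f)-\mu(f)\mu(r_n)$.
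\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Proposition 3.4 and Theorem 3.8]{kuriki}}]
\label{thm:sym}
Let $w\ge0$ have positive integral and finite moments of all orders.
Then $w$ has exactly one skew-orthogonal system.
For every $n\ge1$ and $x\in\R$, the real symmetric matrix $A_n$ satisfies
\begin{equation}
\label{eec-sym}
 \E[\chi(M_x(A_n))]=\frac1{\gamma_{n-1}}\int_x^\infty\widehat\varphi_{n-1}(y)w(y)\dd y.
\end{equation}
\end{theorem}

\begin{proof}
With $r_{-1}=0$, define
\[
 u_{2k}=r_{2k},\qquad u_{2k+1}=r_{2k+1}-r_{2k-1}.
\]
The polynomial $u_j$ has degree $j$ and leading coefficient $1/c_j$.
Lemma \ref{lem:relations} gives $\mu(u_{2k})=1$, $\mu(u_{2k+1})=0$, and
\begin{align*}
 \langle u_i,u_{2k}\rangle&=0 &&(i<2k),\\
 \langle u_i,u_{2k+1}\rangle&=\mu(u_i)-\mu(u_i)=0 &&(i<2k),\\
 \langle u_{2k},u_{2k+1}\rangle&=\langle r_{2k},r_{2k+1}\rangle+\langle r_{2k-1},r_{2k}\rangle=1+0.
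\end{align*}
Hence $\varphi_j=c_ju_j$ is a skew-orthogonal system, with $\sigma_k=c_{2k}c_{2k+1}$ and $\gamma_j=c_j$ for all $j$.
The sum in (\ref{hat}) is $u_1+u_3+\cdots+u_{2k+1}=r_{2k+1}$.
Thus $\widehat\varphi_j/\gamma_j=r_j$ for all $j$, and (\ref{eec-sym}) is Lemma \ref{lem:tail}.

For uniqueness, let $(\widetilde\varphi_j)$ be any skew-orthogonal system, and let $j\in\{2k,2k+1\}$.
Write $\widetilde\varphi_j-\varphi_j=\sum_{i<j}a_iu_i$.
By (i), both $\widetilde\varphi_j$ and $\varphi_j$ are skew-orthogonal to all polynomials of degree less than $2k$.
Pairing with $u_0,\ldots,u_{2k-1}$ therefore gives $a_i=0$ for $i<2k$.
If $j=2k+1$, the remaining coefficient is $a_{2k}=\mu(\widetilde\varphi_j-\varphi_j)$, which is zero by (ii).
\end{proof}

\begin{remark}
The proof shows that $\gamma_n=Z_{n+1}/Z_n$ and $\widehat\varphi_n(x)=\E[D_n(x)]$ for all $n\ge0$.
These are the two Pfaffian evaluations \cite[Lemmas 3.5 and 3.6]{kuriki} on which the original proof is based.
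Here they are by-products.
\end{remark}

\subsection{The EEC formula: Hermitian case}

Let $\beta=2$.
Let $\phi_j$ be the monic orthogonal polynomials for $w$, and put $h_j=\mu(\phi_j^2)$.
The confluent Christoffel-Darboux formula \cite[Section 3.2]{szego} is
\begin{equation}
\label{cd}
 \sum_{j=0}^n\frac{\phi_j^2}{h_j}=\frac{\widehat\phi_n}{h_n},\qquad
 \widehat\phi_n=\phi_n\phi_{n+1}'-\phi_{n+1}\phi_n'.
\end{equation}
This time we use all of (\ref{lagrange}), instead of its top coefficient.

\begin{theorem}[{\cite[Theorem 3.12]{kuriki}}]
\label{thm:herm}
Let $w$ be as in Theorem \ref{thm:sym}.
For every $n\ge1$ and $x\in\R$, the Hermitian matrix $A_n$ satisfies
\[
 \E[\chi(M_x(A_n))]=\frac1{h_{n-1}}\int_x^\infty\widehat\phi_{n-1}(y)w(y)\dd y.
\]
\end{theorem}

\begin{proof}
For $m\ge0$, let $K(y,z)=\E[D_m(y)D_m(z)]/c_m$, a polynomial of degree at most $m$ in $y$.
For $j\le m$, take $G(y;\lambda)=\phi_j(y)\prod_{i=1}^m(z-\lambda_i)/(y-\lambda_i)$ in Lemma \ref{lem:insert}.
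By (\ref{lagrange}),
\[
 \int_\R K(y,z)\phi_j(y)w(y)\dd y=\phi_j(z).
\]
Hence $K(y,z)=\sum_{j=0}^m\phi_j(y)\phi_j(z)/h_j$, and (\ref{cd}) gives $r_m(y)=K(y,y)=\widehat\phi_m(y)/h_m$.
Take $m=n-1$ and apply Lemma \ref{lem:tail}.
\end{proof}

\section{The polynomials for the classical real matrices}
\label{sec:classical}

For the weights in Table \ref{tab:weights}, it is known that $\widehat\varphi_n$ is a Hermite, Laguerre, or shifted Jacobi polynomial.
In \cite[Section 4.1]{kuriki} this is obtained from the explicit skew-orthogonal polynomials of \cite{nagao-wadati,adler-etal}, or from tridiagonal models.
It also follows from (\ref{half}) by one integration by parts.

\begin{table}[h]
\caption{Classical real matrices ($\alpha,\alpha'>-1$)}
\label{tab:weights}
\begin{center}
\begin{small}
\begin{tabular}{lllll}
\toprule
Matrix & Interval & $w(x)$ & $\tau(x)$ & $\tau(x)w(x)^2$\\
\midrule
Gaussian & $\R$ & $e^{-x^2/2}$ & $1$ & $e^{-x^2}$\\
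Wishart & $(0,\infty)$ & $x^{(\alpha-1)/2}e^{-x/2}$ & $x$ & $x^\alpha e^{-x}$\\
Multivariate beta & $(0,1)$ & $x^{(\alpha-1)/2}(1-x)^{(\alpha'-1)/2}$ & $x(1-x)$ & $x^\alpha(1-x)^{\alpha'}$\\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

\begin{proposition}
In each row of Table \ref{tab:weights}, with $w=0$ outside the interval, $\widehat\varphi_n$ is the monic orthogonal polynomial of degree $n$ for the weight $\tau w^2$.
\end{proposition}

\begin{proof}
Let $g$ be a polynomial of degree less than $n$.
On the interval, $(\tau w)'/w$ is a polynomial of degree one and $\deg\tau\le2$.
So $(\tau wg)'=fw$ for a polynomial $f$ of degree at most $n$.
Since $\tau wg$ tends to zero at both ends, $\mu(f)=0$.
Lemmas \ref{lem:tail} and \ref{lem:half} for $A_{n+1}$ now give
\[
 0=\int(\tau wg)'(x)\biggl(\int_x^\infty r_n(y)w(y)\dd y\biggr)\dd x
  =\int g(x)r_n(x)\tau(x)w(x)^2\dd x.
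\]
Finally, $\widehat\varphi_n=c_nr_n$.
\end{proof}

\section{Tail accuracy of the limiting formulas}
\label{sec:tail}

The functions
\[
 \widehat F_1(s)=\frac12\int_s^\infty\Ai(x)\dd x,\qquad
 \widehat F_2(s)=\int_s^\infty\bigl(\Ai'(x)^2-x\Ai(x)^2\bigr)\dd x
\]
arise in \cite[Theorem 5.2]{kuriki} as edge limits of the EEC, when known asymptotics of the classical polynomials are inserted in the two formulas above.
We neither use nor reprove that passage to the limit.
Kuriki goes on to compare $\widehat F_\beta$ with the upper tail probability $T_\beta$ of the Tracy-Widom distribution, by expanding a solution of Painlev\'e II in exponentially small terms.

One can start instead from the Fredholm determinants for these distributions.
Let $B_s$ be the integral operator on $L^2(0,\infty)$ with kernel $\Ai(s+u+v)$.
It is self-adjoint and of trace class, and
\begin{equation}
\label{fredholm}
 1-T_\beta(s)=\det\bigl(I-B_s^\beta\bigr),\qquad\beta=1,2.
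\end{equation}
For $\beta=2$ this is due to Tracy and Widom \cite{tracy-widom}.
For $\beta=1$ it is Sasamoto's formula, proved by Ferrari and Spohn \cite[Proposition 1]{ferrari-spohn}.
It turns out that $\widehat F_\beta(s)=\tr B_s^\beta$ is the first term of the resulting series for $T_\beta(s)$.
Estimating the second term, as we do in Section \ref{subsec:proofs-tail}, gives the error.

\begin{theorem}[{\cite[Theorem 5.4]{kuriki}}]
\label{thm:error}
For $\beta=1,2$, as $s\to\infty$,
\[
 \frac{\widehat F_\beta(s)-T_\beta(s)}{T_\beta(s)}
 \sim\biggl(-\frac{s^{-9/4}e^{-\frac23s^{3/2}}}{32\sqrt\pi}\biggr)^{\beta}.
\]
\end{theorem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:chi} and \ref{lem:insert}}
\label{subsec:proofs-basic}

\begin{proof}[Proof of Lemma \ref{lem:chi}]
The set $M_x(A)$ consists of the lines on which $q(h)=h^*(A-xI)h$ is nonnegative.
It is empty if $N=0$, so let $N\ge1$.
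Let $V$ be the sum of the eigenspaces for the eigenvalues in $[x,\infty)$, and write $h=h_++h_-$ with $h_+\in V$ and $h_-\in V^\perp$.
The form $q$ is nonnegative on $V$ and negative definite on $V^\perp$.
Hence, if $h\ne0$ and $q(h)\ge0$, then $h_+\ne0$ and
\[
 q(h_++th_-)=q(h_+)+t^2q(h_-)\ge q(h)\ge0\qquad(0\le t\le1).
\]
Letting $t$ go from $1$ to $0$ is therefore a deformation retraction of $M_x(A)$ onto the projective space of $V$.
That space has one cell in each of the dimensions $0,\beta,\ldots,(N-1)\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:insert}]
By (\ref{pdf}), the left side of (\ref{insert}) is the absolutely convergent integral
\[
 \frac1{Z_{n+1}}\int_\R\int_{\lambda_1<\cdots<\lambda_n}
 G(y;\lambda)\,w(y)\prod_i\bigl(w(\lambda_i)|y-\lambda_i|^\beta\bigr)\prod_{i<j}(\lambda_j-\lambda_i)^\beta\dd\lambda\dd y.
\]
As in the proof of \cite[Lemma 3.10]{kuriki}, split the domain according to the position of $y$ among the $\lambda_i$.
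Call the $n+1$ points $\xi_1<\cdots<\xi_{n+1}$.
On the part where $y=\xi_k$, we are integrating $G(\xi_k;(\xi_i)_{i\ne k})$ against the density (\ref{pdf}) of $\lambda(A_{n+1})$.
Summing over $k$ gives the right side.
\end{proof}

\subsection{Proof of Theorem \ref{thm:error}}
\label{subsec:proofs-tail}

\begin{proof}
Put $t_k=\tr B_s^k$.
Since $(\Ai'(x)^2-x\Ai(x)^2)'=-\Ai(x)^2$,
\[
 t_1=\int_0^\infty\Ai(s+2u)\dd u=\widehat F_1(s),\qquad
 t_2=\int_s^\infty\!\!\int_x^\infty\Ai(y)^2\dd y\dd x=\widehat F_2(s).
\]
The expansions \cite[10.4.59, 10.4.61]{abramowitz-stegun} give, as $y\to\infty$,
\[
 \Ai(y)\sim\frac{e^{-\frac23y^{3/2}}}{2\sqrt\pi\,y^{1/4}},\qquad
 L(y):=\frac{\Ai'(y)}{\Ai(y)}=-\sqrt y-\frac1{4y}+O(y^{-5/2}).
\]
By the Airy equation, $L'(y)=y-L(y)^2\sim-1/(2\sqrt y)$.
Set
\[
 a=\frac{\Ai(s)}{\sqrt s},\qquad\varepsilon=s^{-3/2},\qquad
 \psi(u)=\log\frac{\Ai(s+u/\sqrt s)}{\Ai(s)}.
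\]
A dilation makes $B_s$ unitarily equivalent to the operator with kernel $ae^{\psi(u+v)}$.
For large $s$, the estimates of $L$ and $L'$ show that $\psi(u)\le-u$ and $|\psi''(u)|\le\varepsilon$ for all $u\ge0$.
They also show that $\psi(u)\to-u$ and $\psi''(u)/\varepsilon\to-1/2$, locally uniformly, as $s\to\infty$.
By dominated convergence, $t_1\sim a/2$ and $t_2\sim a^2/4$.

For $u,v,u',v'\ge0$, consider the minor
\[
 m(u,v,u',v')=e^{\psi(u+u')+\psi(v+v')}-e^{\psi(u+v')+\psi(v+u')}.
\]
The first exponent minus the second is $\int_v^u\int_{v'}^{u'}\psi''(p+q)\dd q\dd p$.
By the mean value theorem, $|m|/\varepsilon\le|m_0|$ and $m/\varepsilon\to-m_0/2$ pointwise, where
\[
 m_0=(u-v)(u'-v')e^{-u-v-u'-v'}.
\]
Now $\int_0^\infty\int_0^\infty(u-v)^2e^{-2u-2v}\dd u\dd v=1/8$, so dominated convergence gives
\begin{align*}
 t_1^2-t_2&=a^2\int_{(0,\infty)^2}m(u,v,u,v)\dd u\dd v\sim-\frac{a^2\varepsilon}{16},\\
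 t_2^2-t_4&=\frac{a^4}2\int_{(0,\infty)^4}m^2\dd u\dd v\dd u'\dd v'\sim\frac{a^4\varepsilon^2}{512}.
\end{align*}
Finally, $|t_k|\le t_2^{k/2}$ for $k\ge2$ by self-adjointness.
Thus (\ref{fredholm}) yields
\[
 T_\beta(s)=1-\exp\Biggl(-\sum_{k\ge1}\frac{t_{\beta k}}k\Biggr)
 =t_\beta-\frac{t_\beta^2-t_{2\beta}}2+O(a^{3\beta}).
\]
Since $a=o(\varepsilon)$, the relative error is asymptotic to $(t_\beta^2-t_{2\beta})/(2t_\beta)\sim(-a\varepsilon/16)^\beta$.
Inserting the asymptotics of $\Ai(s)$ in $a$ gives the stated expression.
\end{proof}

\end{document}
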